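# Hiring Under Uncertainty for Every Matroid: An Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hiring under uncertainty when the open positions are not interchangeable. A firm makes binding offers one at a time before a hard deadline. Each candidate has a known value and a known response time, and accepts independently with a known probability. The set of hires must be independent in a matroid given by an oracle. We give a randomized algorithm that runs in time $f(\varepsilon)\cdot\mathrm{poly}(\text{input size})$ and finds a strategy with at least $1-\varepsilon$ times the expected value of the optimal adaptive strategy. The strategy never violates the deadline or the matroid. To our knowledge, the best earlier guarantee for general matroids was $1-1/e-\varepsilon$, even with unit response times. With general response times, a known oracle lower bound rules out a fully polynomial scheme. We also show that the value of the best *value-ordered* strategy, which a dynamic program computes when positions are identical and response times are one, is NP-hard to approximate within some constant on graphic matroids.

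## 1. Introduction

A hiring committee rarely fills $k$ identical seats. Candidates qualify for different roles, departments have quotas within the quotas of larger divisions, and two people with the same expertise may be redundant. Meanwhile candidates decline offers, some take much longer than others to answer, and the season ends on a fixed date.

Raghavan, Purohit and Gollapudi (2019) introduced *hiring under uncertainty* to capture the tension between strong candidates and a deadline. Their positions are identical, so past hires affect the future only through their number. Their algorithm relies on this, as do the later improvements for their model. When positions differ, the right next offer depends on exactly who has accepted so far. This leads to our question: *can a firm still compute a nearly optimal offer strategy when it matters whom it has hired, and not only how many?*

Formally, there is a set $E$ of $n$ candidates and a matroid $M$ on $E$, accessed through an independence oracle. Assignments to roles give transversal matroids, nested quotas give laminar matroids, and non-redundant skill vectors give linear matroids. Candidate $e$ has a value $v_e>0$, an acceptance probability $p_e\in(0,1]$ and a positive integer response time $c_e$. All numbers are rational and written in binary, and answers are independent.

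A *strategy* makes offers one at a time and may adapt to all earlier answers. It may make an offer to $e$ only if

- $e$ has had no earlier offer,
- the current hires together with $e$ are independent, and
- the total response time, including $c_e$, stays within the deadline $t$.

A candidate who accepts is hired. We write $\mathsf{opt}$ for the largest possible expected total value of the hires. The original problem is the case of a uniform matroid with all $c_e=1$.

### 1.1 Our Contributions

**Theorem 1.** *There are a computable function $f$ and a randomized algorithm that, given an instance $I$ of the above problem and $\varepsilon>0$, runs in time $f(\varepsilon)|I|^{O(1)}$ and outputs a randomized strategy. The strategy can be executed within the same time bound and respects the matroid and the deadline on every run. With probability at least $2/3$ over the algorithm's coins, its expected value is at least $(1-\varepsilon)\mathsf{opt}$.*

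- In Section 3, we show that candidates of small value can be handled by a short menu of ranked lists, whatever the rank of the matroid.
- In Section 4, we show that the other candidates need only a decision tree whose size depends on $\varepsilon$ alone. Its nodes are batches of candidates, and it never asks which member of a batch accepted.
- In Section 5, we find such a tree using the oracle, which proves Theorem 1.
- In Section 6, we prove that optimizing over value-ordered strategies is APX-hard, even for graphic matroids and unit response times. The restriction that simplifies the problem for identical positions thus makes it harder here. We also note that Theorem 1 cannot be improved to a fully polynomial scheme.

### 1.2 Related Work

For $k$ identical positions and unit response times, Raghavan et al. (2019) obtain half of the optimum by computing the best strategy whose offers have non-increasing values. They also show that such strategies can be limited to about $0.927$ of the optimum. Epstein and Ma (2024) raise the guarantee to $1-e^{-k}k^k/k!$. Fu, Li and Xu (2018) and Segev and Singla (2021) give approximation schemes for related probing problems in which one or $k$ items are selected. Segev and Stein (2026) give a PTAS for sequential hiring with identical positions.

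With a general matroid, our problem is a case of the stochastic probing problem of Gupta and Nagarajan (2013), whose algorithm obtains $1/2$ for unit response times. In that case a guarantee of $1-1/e-\varepsilon$ follows from Asadpour and Nazerzadeh (2016): choose $t$ candidates of large expected weighted rank and approach them by decreasing value. For Bayesian online selection in a given arrival order, approximation schemes are known for some laminar matroids (Anari et al., 2019; DeHaan and Pashkovich, 2024), while the graphic case is PSPACE-hard to approximate (DeHaan and Pashkovich, 2024).

When every $p_e=1$, our problem is budgeted matroid independent set. Doron-Arad, Kulik and Shachnai (2023, 2024) show that it has an efficient approximation scheme but no fully polynomial one. Theorem 1 says that uncertain acceptances do not change this classification.

We borrow several techniques. Batching the nodes of a decision tree and capping large values come from work on stochastic knapsack and its relatives (Bhalgat et al., 2011; Li and Yuan, 2013; Fu et al., 2018). Our lists perturb the index of Weitzman (1979), which extends to matroids (Singla, 2018), and we move between lists by single exchanges as in Ravi and Goemans (1996). We also use color coding (Alon et al., 1995). The proof of Lemma 5 adapts the argument for finding spread subfamilies in work on sunflowers (Alweiss et al., 2020).

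## 2. Matroid Hiring: What changes when positions differ?

The *closure* $\mathrm{cl}(X)$ is the largest superset of $X$ with the same rank. A *flat* is a set equal to its closure. We write $c(S)=\sum_{e\in S}c_e$, and similarly for other weights, and we call $p(S)$ the *mass* of $S$.

**Example 1.** *A firm wants two hires from different specialties. It makes offers to a batch of equally valued candidates until one accepts.*

If the batch comes from one specialty, it does not matter who accepts. If the batch is spread thinly over many specialties, it again hardly matters, since the hire is unlikely to clash with any second hire that we have planned. A batch divided evenly between two specialties has neither property, but it splits into two batches of the first kind. We will show that such a splitting exists in every matroid of bounded rank, and that the general problem reduces to bounded rank.

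### 2.1 Three basic facts

We discard loops and candidates with $c_e>t$. Call a candidate *active* if he or she would accept an offer. Strategies may toss private coins, which does not change $\mathsf{opt}$. In particular, a strategy can *simulate* an offer to $e$ by tossing a coin of bias $p_e$.

**(F1)** For any strategy and any weights $g_e$, the difference $\sum_{e\text{ hired}}g_e-\sum_{e\text{ offered}}p_eg_e$ is a sum of martingale increments. It has mean zero and second moment at most $\mathbb E\sum_{e\text{ hired}}g_e^2$.

**(F2)** After any history, the expected value still to be collected is at most $\mathsf{opt}$. This holds because the remainder of a strategy is itself a strategy.

**(F3)** A *relaxed strategy* obeys all the rules except the matroid constraint. We *repair* it by simulating every offer that the matroid forbids. This does not change the distribution of its sequence of acceptances, real or simulated. The actual hires are obtained by scanning that sequence and keeping each candidate who preserves independence.

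### 2.2 Light and heavy candidates

Assume that $1/\varepsilon$ is an integer and at least $100$. Until the end of Section 5, values are scaled so that $\mathsf{opt}\le1$, and we aim for additive error $O(\varepsilon)$. For $j\in\{0,\dots,1/\varepsilon-1\}$, put
$$h=\varepsilon^{7j},\qquad w=\varepsilon^7h,\qquad r=\frac1{\varepsilon h}.$$
We modify the instance in three steps.

1. If $v_e>1/\varepsilon$, replace $(p_e,v_e)$ by $(\varepsilon p_ev_e,\,1/\varepsilon)$.
2. Delete all candidates with $w<v_e\le h$.
3. Round every value above $h$ down to a multiple of $\varepsilon h$.

**Lemma 1.** *For every $j$, provided that $p_ev_e\le 1$ for all $e$, a strategy for the modified instance can be converted into one for the original instance with at least the same expected value. If $\mathsf{opt}\le1$, then for some $j$ the modification reduces $\mathsf{opt}$ by at most $3\varepsilon$.*

The proof is in Appendix A. From now on we work with the modified instance, whose optimum is also at most $1$. Each candidate is either *light*, with $v_e\le w$, or *heavy*, with $h\le v_e\le1/\varepsilon$. There are at most $r/\varepsilon$ distinct heavy values.

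## 3. Light Candidates: What is time worth?

In this section we replace the light candidates by a menu, each of whose entries exchanges a fixed amount of time for a given expected value.

### 3.1 Ranked lists

Let $\alpha\ge0$ be a price for time. For light $e$, define
$$a_e=\frac{\alpha c_e}{p_e},\qquad \omega_e=(1+\varepsilon)v_e-a_e .$$
An *$\alpha$-list* is a list of light candidates in non-increasing order of $\omega_e$ that contains every $e$ with $a_e<v_e$ and no $e$ with $a_e>v_e$. Every member satisfies
$$\varepsilon a_e\le\varepsilon v_e\le\omega_e\le2v_e. \tag{1}$$
Weitzman's index would be $v_e-a_e$. We add $\varepsilon v_e$ to obtain (1), which will make the time used by a list concentrated.

To *run* a list, go down it and make every offer that the matroid allows, ignoring the deadline. Let $G$ be the set hired and $D$ the time used. This is the matroid greedy algorithm, so $G$ has maximum $\omega$-weight among the independent sets of active members. Put
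$$V=\mathbb E\,v(G),\qquad K=\mathbb E\,a(G)=\alpha\,\mathbb E D,$$
where the last equality is (F1).

**Claim 2.** *If $0\le g_e\le\omega_e$ for all members of the list, then $\operatorname{Var}g(G)\le4wV$. Moreover, $\mathbb E(\alpha D-K)^2\le9wV/\varepsilon^2$.*

*Proof.* Let $G_e$ be the set hired when $e$ is made inactive and all other answers are unchanged. It does not depend on the answer of $e$, so the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\operatorname{Var}g(G)\le\sum_e\mathbb E\big(g(G)-g(G_e)\big)^2 .$$
If $e\notin G$, then $G_e=G$. If $e\in G$, then by the exchange property $G_e$ is either $G-e$ or $G-e+e'$ for some $e'$ later in the list. In both cases $|g(G)-g(G_e)|\le\omega_e\le 2v_e$. The sum is therefore at most $\mathbb E\sum_{e\in G}4v_e^2\le4wV$.

By (1) we may take $g=\varepsilon a$, so $\|a(G)-K\|_2\le2\sqrt{wV}/\varepsilon$. By (F1), $\|\alpha D-a(G)\|_2\le\sqrt{wV}$. The triangle inequality gives the second assertion. ∎

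### 3.2 The menu

Let $\mathcal Y=\{0,\varepsilon,2\varepsilon,\dots,2\}$. For a strategy, let $Y$ be the total value of its light hires, and let $T$ be the time it spends on light offers.

**Lemma 3.** *In polynomial time we can compute, for each $y\in\mathcal Y$, a number $b_y\in[0,\infty]$, with $b_0=0$. When $b_y<\infty$ we also obtain a rule $\lambda_y$ for making light offers that respects the matroid and always uses time at most $b_y$. With probability at least $1-\varepsilon$, the following hold for all $y$.*

*(a) If $b_y<\infty$, the expected value of $\lambda_y$ is at least $y-13\varepsilon$.*

*(b) Every strategy satisfies $\Pr[Y\ge y\text{ and }T<b_y]\le\varepsilon^2$.*

*Proof.* **A sequence of lists.** Start with a $0$-list and increase $\alpha$. There are $O(n^2)$ prices at which two different linear functions $\omega_e$ meet or some $a_e$ reaches $v_e$. At each such price, delete the candidates with $a_e=v_e$ one at a time. Then swap adjacent tied candidates until the order is correct for slightly larger prices.

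This produces polynomially many pairs of a price $\alpha$ and an $\alpha$-list, ending with the empty list. For fixed answers, a deletion or an adjacent swap removes at most one candidate from $G$. Hence $V$ drops by at most $w$ at each step.

Since $v(G)$ and $a(G)$ lie in $[0,n]$, sampling gives estimates $\hat V,\hat K$ that, with probability at least $1-\varepsilon$, are within $\varepsilon$ of $V,K$ for every pair. Assume that they are.

**Choosing the entries.** If $y\le8\varepsilon$, let $b_y=0$ and make no offers. Then (a) and (b) are trivial. Otherwise take the first pair with $\hat V\le y-8\varepsilon$. It has $V\le y-7\varepsilon\le 2$. If its price is zero, put $b_y=\infty$. If not, put $b_y=(\hat K+2\varepsilon)/\alpha$, so that
$$K+\varepsilon\le\alpha b_y\le K+3\varepsilon. \tag{2}$$
The rule $\lambda_y$ runs this list and halts before the first offer that would take its time beyond $b_y$.

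**Proof of (a).** Since $\alpha>0$, the chosen pair has a predecessor, whose estimate exceeds $y-8\varepsilon$. Thus $V\ge y-9\varepsilon-w\ge y-10\varepsilon$. By (2), Claim 2 and Chebyshev's inequality,
$$\Pr[D>b_y]\le18w/\varepsilon^4\le\varepsilon^2.$$
Claim 2 with $g=\varepsilon v$ gives $\mathbb E\,v(G)^2\le4+8w/\varepsilon^2\le5$. By Cauchy–Schwarz, halting loses at most $\sqrt5\,\varepsilon\le3\varepsilon$.

**Proof of (b).** Run the given strategy and the chosen list on the same set of active candidates. Let $H$ be the strategy's set of light hires, and put $a'_e=\min(a_e,v_e)$. The members of $H$ with $v_e>a_e$ form an independent set of active members of the list. Therefore
$$Y=\sum_{e\in H}(v_e-a_e)^++a'(H)\le\omega(G)+a'(H).$$
By (F1), $a'(H)\le\alpha T+\xi_1$, where $\mathbb E\xi_1^2\le w\,\mathbb EY\le w$. By Claim 2, $\omega(G)=(1+\varepsilon)V-K+\xi_2$, where $\mathbb E\xi_2^2\le8w$.

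Suppose that $T<b_y$. Then $\alpha T-K\le3\varepsilon$, by (2) if $\alpha>0$ and trivially if $\alpha=0$. So
$$Y\le V+5\varepsilon+\xi_1+\xi_2\le y-2\varepsilon+\xi_1+\xi_2.$$
Finally, $\Pr[\xi_1+\xi_2\ge2\varepsilon]\le16w/(4\varepsilon^2)\le\varepsilon^2$. ∎

We assume from now on that (a) and (b) hold.

### 3.3 Postponing the light offers

A *heavy tree* is the decision tree of a deterministic strategy that makes only heavy offers, together with a label $y\in\mathcal Y$ at each leaf. The time used on the path to that leaf must be at most $t-b_y$. The *value* of the tree is the expectation of the value hired plus the label reached.

**Lemma 4.** *There is a heavy tree of value at least $\mathsf{opt}-12\varepsilon$ in which every root-to-leaf path has at most $r$ acceptances and makes offers of total mass at most $r$.*

*Proof.* Run an optimal strategy. We have $b_2>t$, since otherwise $\lambda_2$ would be a strategy of value above $1$. Lemma 3(b) then gives $\Pr[Y\ge2]\le\varepsilon^2$. Applying (F2) when the light value first reaches $2$, we get $\mathbb E(Y-2)^+\le\varepsilon^2(w+1)\le\varepsilon$.

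Let $y^*$ be the largest element of $\mathcal Y$ not exceeding $Y$. Label the run $y^*$ if $b_{y^*}\le T$, and $0$ otherwise. By Lemma 3(b) and a union bound, the second case has probability at most $2\varepsilon$. So the expected label is at least $\mathbb EY-6\varepsilon$. Simulating all light offers now gives a random heavy tree of expected value at least $\mathsf{opt}-6\varepsilon$.

By (F1), the expected mass of the heavy offers equals the expected number of heavy hires, which is at most $1/h=\varepsilon r$. Stop with label $0$ at the $r$th acceptance, or before an offer that would take the mass above $r$. By Markov's inequality this happens with probability at most $2\varepsilon$. When it happens, we lose a label of at most $2$ and, by (F2), expected heavy value at most $1$. The total further loss is at most $6\varepsilon$. Now fix the best outcome of the simulated offers. ∎

## 4. Heavy Candidates: How much adaptivity is needed?

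A heavy tree can still have a different subtree for every candidate who might accept. We now compress it to a size that depends only on $\varepsilon$.

In Sections 4 and 5, rank, closure, flats and independence of heavy candidates refer to $M$ restricted to the heavy candidates and truncated to rank at most $r$. We use the following constants, which depend only on $\varepsilon$ and $j$:
$$A=\frac r\varepsilon+2,\qquad \eta=\frac{\varepsilon}{Ar},\qquad \kappa=\frac{\eta^3}{2A},\qquad \beta=\kappa\eta^r,\qquad \theta=\frac{\eta^4\beta}4 .$$
The total reward on a path with at most $r$ acceptances is at most $A$. A heavy candidate is *big* if $p_e\ge\theta$, and *small* otherwise.

### 4.1 Generic sets

A nonempty set $B$ of heavy candidates is *generic* if
$$p(B\cap F)\le\eta\,p(B)\quad\text{for every flat $F$ with }B\not\subseteq F.$$
This covers both kinds of well-behaved batch in Example 1.

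**Lemma 5.** *Every nonempty set $S$ of heavy candidates has a generic subset of mass at least $\eta^rp(S)$.*

*Proof.* Choose a flat $F_0$ that maximizes $p(S\cap F_0)\,\eta^{\operatorname{rank}F_0}$, and let $B=S\cap F_0$. Comparison with the whole ground set gives $p(B)\ge\eta^rp(S)$. If a flat $F$ does not contain $B$, then $F\cap F_0$ is a flat of smaller rank than $F_0$. Maximality gives $p(B\cap F)\le\eta\,p(B)$. ∎

A distribution $\mu$ on heavy candidates is a *substitute* for $e^*$ if $\mu(F)\le3\eta$ for every flat $F$ with $e^*\notin F$. For example, sampling from a generic set in proportion to $p_e$ gives a substitute for each of its members.

**Lemma 6.** *Let $e_1^*,\dots,e_\ell^*$ be distinct and form an independent set, and let $\mu_i$ be a substitute for $e^*_i$. Draw $(e_1,\dots,e_\ell)$ from the product of the $\mu_i$. With probability at least $1-3\eta\ell$, the $e_i$ are distinct and form an independent set.*

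*Proof.* Replace the elements one at a time. Suppose that $\{e_1,\dots,e_{i-1},e_i^*,\dots,e_\ell^*\}$ is an independent set of size $\ell$. The closure of its members other than $e_i^*$ is a flat that misses $e_i^*$. The draw $e_i$ avoids this flat with probability at least $1-3\eta$, and then the replacement again gives an independent set of size $\ell$. ∎

### 4.2 Establishing a plan of bounded size

A *plan* is a binary tree whose leaves have labels in $\mathcal Y$. Each internal node $u$ has a success edge, a failure edge, a *batch* $B_u$ of heavy candidates with a common value $v_u$, and an *anchor* $e_u^*\in B_u$. We require three properties.

**(P1)** Each internal node is big or small. At a *big* node, $B_u$ is a single big candidate. At a *small* node, $B_u$ is a generic set of small candidates with $\beta\le p(B_u)\le\eta$.

**(P2)** On the path to a leaf with label $y$, the batches are disjoint, their total mass is at most $r$, and their total response time is at most $t-b_y$.

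**(P3)** On every path, the anchors of the nodes left by a success edge form an independent set. In particular, there are at most $r$ of them.

Given probabilities $q=(q_u)$, the *$q$-walk* starts at the root and leaves each node $u$ by its success edge with probability $q_u$. It collects $v_u$ for each success, and finally the label of its leaf. Let $\mathsf{val}(q)$ be its expected reward.

Fix the heavy tree of Lemma 4. Let $W(z)\in[0,A]$ be the value of its subtree at $z$.

> **Procedure 1: PlanFromTree($z$)**
>
> 1. If $z$ is a leaf, return it with its label.
> 2. Follow rejection edges from $z$. If the candidate at $z$ has probability above $\eta$, the *segment* is $z$ alone. Otherwise it is the longest initial run of internal nodes with total mass at most $\eta$. Let $e_1,\dots,e_d$ be its candidates in order. Let $z_i^+$ be the node reached when $e_i$ accepts, and $z^-$ the node reached when all of them reject.
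> 3. Make each big $e_i$ a batch. Group the small $e_i$ by the pair $\big(v_{e_i},\lfloor W(z_i^+)/(\eta A)\rfloor\big)$.
> 4. While a group has mass at least $\kappa$, remove a generic subset given by Lemma 5 and make it a batch. Discard what is left.
> 5. Let the anchor of each batch be its member of largest index. Chain the batches along failure edges in increasing order of their anchors' indices.
> 6. Attach PlanFromTree($z_i^+$) to the success edge of the batch with anchor $e_i$. Attach PlanFromTree($z^-$) to the last failure edge, or return it directly if there are no batches.

**Lemma 7.** *Applied to the root, Procedure 1 returns a plan. With success probabilities $p(B_u)$, its expected reward is at least $\mathsf{opt}-24\varepsilon$.*

*Proof.* Property (P1) holds by construction. Suppose that a path leaves a chain by the success edge of the batch with anchor $e_i$. By step 5, all batches that it has visited in this chain lie in $\{e_1,\dots,e_i\}$. Consequently, the batches on the path to any leaf are disjoint subsets of the candidates on the heavy tree's path to the same leaf. The anchors of its successes are exactly the candidates who accept on that path. This proves (P2) and (P3).

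**The loss in one segment.** Compare $W(z)$ with the expected reward of the new chain when its exits are worth $W(z_i^+)$ and $W(z^-)$. If the segment is one candidate of probability above $\eta$, the two are equal.

Otherwise put $\Delta(e_i)=v_{e_i}+W(z_i^+)-W(z^-)\in[-A,A]$. Every node of the segment, and every node of the chain, is reached with probability at least $1-\eta$. Hence the two quantities are within $\eta^2A$ of
$$W(z^-)+\sum_ip_{e_i}\Delta(e_i)\qquad\text{and}\qquad W(z^-)+\sum_{u\text{ in the chain}}p(B_u)\Delta(e_u^*),$$
respectively. Within a batch, $\Delta$ varies by at most $\eta A$. There are at most $2A/\eta$ groups, so the discarded mass is at most $2A\kappa/\eta=\eta^2$. The two sums thus differ by at most $2\eta^2A$, and the segment loses at most $4\eta^2A$.

**The number of segments.** Follow the recursion to a leaf. At most $r$ segments are left by a success. For every other segment except the last, its mass plus the probability of the first candidate of the next segment exceeds $\eta$. All these candidates lie on one path of the heavy tree, and each is counted at most twice. So there are at most $2r/\eta+r+1\le3r/\eta$ segments.

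By induction from the leaves, the total loss is at most $4\eta^2A\cdot3r/\eta=12\varepsilon$. Lemma 4 completes the proof. ∎

**Forgetting the candidates.** Let $m_u$ be $p(B_u)$ rounded down to a multiple of $\eta\theta$, and put
$$q_u=(1-4\eta)m_u .$$
Every batch has mass at least $\theta$, so $m_u\ge(1-\eta)p(B_u)$ and $q_u\ge(1-5\eta)p(B_u)$. By (P2), the $q$-walk can be coupled with the walk of Lemma 7 so that they separate with probability at most $5\eta r$. Since $\eta rA=\varepsilon$,
$$\mathsf{val}(q)\ge\mathsf{opt}-29\varepsilon. \tag{3}$$

A *skeleton* is a binary tree of depth at most $r/\theta$ with leaf labels in $\mathcal Y$. Each internal node has a type (big or small), a heavy value $v_u$, and a positive multiple $m_u\le1$ of $\eta\theta$, with $m_u\le\eta$ at small nodes. Erasing the batches and anchors of our plan leaves a skeleton. The number of skeletons is bounded by a function of $\varepsilon$, so we can try them all.

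## 5. A Constructive Approximation Scheme

We cannot afford to enumerate the anchors, let alone the batches. By Lemma 6, however, it is enough to find a substitute for each anchor. We do so by asking a bounded number of questions of the form "is $e_u^*\in\mathrm{cl}(X)$?", whose answers we will later guess.

### 5.1 Finding substitutes

Each internal node $u$ keeps a *pool* $P_u$ of candidates, initially empty. A flat is *excluded at $u$* if it misses $e_u^*$ and equals $\mathrm{cl}(X)$ for some $X\subseteq P_u$. We can find all such flats with $2^{|P_u|}$ questions. Progress is measured as follows.

> **(★)** Let $F$ be any flat that misses $e_u^*$. Then $\mathrm{cl}(P_u\cap F)$ is excluded at $u$. Adding a member of $F\setminus\mathrm{cl}(P_u\cap F)$ to the pool raises the rank of $P_u\cap F$, and this can happen at most $r$ times.

An *antichain* is a possibly empty set of internal nodes, no two of which lie on a common root-to-leaf path. By (P2), $J_e^*=\{u:e\in B_u\}$ is an antichain for every $e$. Assigning each candidate to an antichain ensures that nobody receives two offers.

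Small candidates are assigned by a linear program. It has a variable $z_{e,J}\ge0$ for each small $e$ and each antichain $J$ of small nodes of value $v_e$. Write $x_{e,u}=\sum_{J\ni u}z_{e,J}$. Given a time $\tau_u$ reserved for each big node, the constraints are
$$\sum_Jz_{e,J}=1\ \text{ for each small }e,\qquad \sum_ep_ex_{e,u}=m_u\ \text{ for each small }u, \tag{4}$$
$$\sum_{\text{big }u\in\pi}\tau_u+\sum_{\text{small }u\in\pi}\ \sum_ec_ex_{e,u}\le t-b_y\quad\text{for each path $\pi$ to a leaf with label }y, \tag{5}$$
$$\sum_{e\in F}p_ex_{e,u}\le\eta\,m_u\quad\text{for each small $u$ and each flat $F$ excluded at }u. \tag{6}$$

Let $R=r/\eta$, which is an integer. The sample size $s$ is fixed in the next proof.

> **Procedure 2: FindSubstitutes(skeleton)**
>
> 1. Give each big candidate $e$ an independent, uniformly random antichain $J_e$. Call $e$ *eligible* at a big node $u$ if $u\in J_e$, $v_e=v_u$ and $p_e\ge m_u$.
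> 2. For each big node $u$, repeat $R$ times: among the eligible candidates outside all flats currently excluded at $u$, pick one of least response time and add it to $P_u$. Let $\mu_u$ be uniform on the $R$ picks, counted with multiplicity. Let $\tau_u$ be their largest response time.
> 3. For $i=1,\dots,R$, find a solution $(z^i,x^i)$ of (4)–(6) for the current pools. Then, for each small node $u$, add to $P_u$ a sample of $s$ independent draws from $\mu_u^i(e)=p_ex^i_{e,u}/m_u$.
> 4. Let $(\bar z,\bar x)$ be the average of these solutions. For small $u$, put $\mu_u(e)=p_e\bar x_{e,u}/m_u$.
>
> The procedure gives up if some step cannot be carried out.

**Lemma 8.** *Suppose that the skeleton comes from our plan and that all questions are answered correctly. For a suitable $s$ depending only on $\varepsilon$, the following holds with probability bounded below by a positive function of $\varepsilon$: Procedure 2 finishes, and every $\mu_u$ is a substitute for $e_u^*$.*

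*Proof.* The numbers of nodes and of antichains are bounded in terms of $\varepsilon$. So, with probability bounded below in terms of $\varepsilon$, every big anchor $e$ receives $J_e=J_e^*$. Condition on this event.

**Big nodes.** The anchor $e_u^*$ is eligible and lies in no excluded flat. Thus a pick always exists, and $\tau_u\le c(B_u)$. By (★), at most $r$ picks lie in any flat $F$ that misses $e_u^*$. Hence $\mu_u(F)\le r/R=\eta$.

**The program is always feasible.** For small $e$, let $z_{e,\cdot}$ be the distribution of a random subset of $J_e^*$ that keeps each $u$ with probability $m_u/p(B_u)$. Then (4) holds, and (5) follows from (P2). An excluded flat misses the anchor, so it does not contain $B_u$. Since $B_u$ is generic, (6) holds.

**Small nodes.** We use the net theorem of Haussler and Welzl (1987). For a set family of VC dimension $d$ and any $\eta,\delta>0$, there is a computable sample size, depending only on $d,\eta,\delta$, such that a sample from any distribution meets every set of measure above $\eta$ with probability at least $1-\delta$.

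Apply it to the family of differences $F\setminus F'$ of two flats. For a set $Z$ of $k$ points, $Z\cap F=Z\cap\mathrm{cl}(X)$, where $X$ is a basis of $Z\cap F$ and $|X|\le r$. The differences therefore have at most $(k+1)^{2r}$ traces on $Z$, and their VC dimension is bounded in terms of $r$. By a union bound over nodes and rounds, we can choose $s$ so that, with probability at least $1/2$, each sample in step 3 meets every difference of $\mu_u^i$-measure above $\eta$. Assume that this happens.

Let $F$ be any flat that misses $e_u^*$, and suppose that $\mu_u^i(F)>2\eta$. At the start of round $i$, the flat $F'=\mathrm{cl}(P_u\cap F)$ is excluded, so $\mu_u^i(F')\le\eta$ by (6). The new sample therefore meets $F\setminus F'$. By (★), there are at most $r$ such rounds. Averaging gives $\mu_u(F)\le2\eta+r/R=3\eta$. ∎

### 5.2 Making the offers

The average $(\bar z,\bar x)$ satisfies (4) and (5). For a small node $u$, let $C_u=\sum_ec_e\bar x_{e,u}$ be the time reserved for it.

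> **Procedure 3: MakeOffers**
>
> 1. For each big node $u$, let $S_u$ consist of one draw from $\mu_u$. For each small candidate $e$, draw an antichain $J_e$ from $\bar z_{e,\cdot}$. For each small node $u$, form $S_u$ by keeping, with probability $1-\eta$, each small $e$ with $u\in J_e$ and $c_e/p_e\le C_u/(\eta m_u)$. All these random choices are independent.
> 2. Call a small node *good* if $c(S_u)\le C_u$ and $p(S_u)\ge(1-3\eta)m_u$. All big nodes are good. Put $\rho_u=1-\prod_{e\in S_u}(1-p_e)$.
> 3. Walk down the skeleton. At a good node $u$, with probability $q_u/\rho_u$, make offers to the members of $S_u$ until one accepts. Call that candidate the *winner* at $u$. Take the success edge exactly when there is a winner. At any other node, make no offers and take the success edge with probability $q_u$.
> 4. At a leaf with label $y$, run $\lambda_y$ as if nobody had been hired.

Step 3 is well defined. At a big node, $\rho_u\ge m_u\ge q_u$. At a good small node, since $m_u\le\eta$,
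$$\rho_u\ge1-\exp(-(1-3\eta)m_u)\ge(1-3\eta)m_u-m_u^2/2\ge q_u .$$
The sets $S_u$ on a path are disjoint because each candidate belongs to one antichain, and (5) enforces the deadline. So Procedure 3 is a relaxed strategy whenever Procedure 2 finishes, even if the skeleton or the answers were wrong. Our strategy is its repair, as in (F3).

**Claim 9.** *For the skeleton of our plan, each node is good with probability at least $1-\eta$.*

The proof is in Appendix A.

**Lemma 10.** *If the conclusion of Lemma 8 holds, the repaired strategy has expected value at least $\mathsf{val}(q)-21\varepsilon$.*

*Proof.* For every outcome of step 1, the walk in step 3 is exactly the $q$-walk. The leaf reached is therefore independent of the sets $S_u$. Condition on the leaf. Let $y$ be its label, and let $u_1,\dots,u_\ell$ be the nodes left by success edges, where $\ell\le r$. By Claim 9, all of them are good except with probability at most $\eta r$.

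Given the sets and the leaf, the winners at the good nodes $u_i$ are independent random variables. At a big node the winner is the only member of $S_u$. At a small node it is $e$ with probability at most
$$\mathbf 1[e\in S_u]\,p_e/\rho_u\le\mathbf 1[e\in S_u]\,p_e/q_u.$$
The winners are always distinct. For distinct $e_1,\dots,e_\ell$, the events $e_i\in S_{u_i}$ are independent. Each has probability $\mu_{u_i}(e_i)$ at a big node, and at most $\bar x_{e_i,u_i}$ at a small node. Averaging over the sets gives
$$\Pr[\text{all $u_i$ are good and the winners are }e_1,\dots,e_\ell]\le(1-4\eta)^{-r}\prod_i\mu_{u_i}(e_i)\le2\prod_i\mu_{u_i}(e_i).$$
By (P3) and Lemma 6, the sum of these bounds over all tuples that are dependent in the matroid is at most $6\eta r$.

Thus, with probability at least $1-7\eta r$, every $u_i$ has a winner and the winners form an independent set. In that case the repair hires all of them, for a value of $\sum_iv_{u_i}$. The expected loss on heavy candidates is at most $7\eta rA=7\varepsilon$.

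The candidates who accept under $\lambda_y$ form an independent set $L$ of $M$, with $\mathbb E\,v(L)\ge y-13\varepsilon$. The actual hires span $L$ in $M$, so there are at least $|L|$ of them. At most $r$ are heavy, so the repair drops at most $r$ members of $L$. This loses at most $rw\le\varepsilon$. ∎

### 5.3 Proof of Theorem 1

Return to the original instance, and let $U_0=\max_ep_ev_e$. Then $U_0\le\mathsf{opt}\le nU_0$. One of the numbers $U=2^iU_0$, for $0\le i\le\lceil\log_2n\rceil$, satisfies $\mathsf{opt}\le U\le2\,\mathsf{opt}$.

For every such $U$ and every $j$, divide the values by $U$, apply the modification of Section 2.2, and compute the menu of Lemma 3. For every skeleton, run Procedure 2 and answer its questions by fair coin tosses.

Each pool has at most $Rs$ members, so the number of questions is bounded in terms of $\varepsilon$. For the right $U$, $j$ and skeleton, all answers are correct and the conclusion of Lemma 8 holds with probability bounded below in terms of $\varepsilon$. Repeat enough times to raise this probability to $1-\varepsilon$. By Lemma 1, (3) and Lemma 10, a successful run gives a strategy whose value in the modified instance, multiplied by $U$, is at least
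$$\mathsf{opt}-(3+29+21)\varepsilon U\ge(1-106\varepsilon)\,\mathsf{opt}.$$

Every run that finishes gives a valid strategy, whose reward in its modified instance lies in $[0,n/\varepsilon]$. By simulation, estimate all their expected rewards to within $\varepsilon/n$, with total failure probability at most $\varepsilon$. Since $U\le2n\,\mathsf{opt}$, each estimate multiplied by its $U$ has error at most $2\varepsilon\,\mathsf{opt}$. Choose the strategy with the largest such product and convert it by Lemma 1. With probability at least $1-3\varepsilon$, its value is at least $(1-110\varepsilon)\mathsf{opt}$.

The number of runs is $O(\log (2n))$ times a function of $\varepsilon$. Each run computes a bounded number of closures and solves a bounded number of linear programs, each of size at most a function of $\varepsilon$ times $|I|^{O(1)}$. Rescaling $\varepsilon$ proves the theorem. ∎

## 6. Lower Bounds

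**No fully polynomial scheme.** Suppose that all $p_e=1$. A run of a strategy is then an independent set of total time at most $t$, and its value never exceeds $\mathsf{opt}$. Running a $(1-\varepsilon)$-optimal strategy thus gives a $(1-10\varepsilon)$-optimal set with probability at least $0.9$. Doron-Arad et al. (2024, Theorem 1.1) prove that budgeted matroid independent set has no randomized fully polynomial approximation scheme in the oracle model. (Zero costs can be removed by replacing $c_e$ with $(n+1)c_e+1$ and $t$ with $(n+1)t+n$.) Hence, for general response times, $f$ in Theorem 1 cannot be polynomial in $1/\varepsilon$.

**Value-ordered strategies.** A strategy is *value-ordered* if its offers have non-increasing values on every run. For identical positions and unit response times, Raghavan et al. (2019) find the best one exactly. For matroids, the best one cannot even be approximated arbitrarily well.

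**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that it is NP-hard to approximate the value of the best value-ordered strategy within a factor $1-\varepsilon_0$. This holds for graphic matroids of multigraphs, with unit response times and values in $\{1,2\}$.*

*Proof.* There is a rational constant $\gamma\in(0,1)$ for which the following is NP-hard (Berman and Karpinski, 1999). Given a graph $\Gamma$ with $N$ vertices and maximum degree $3$, and an integer $k\le N$, decide whether its independence number $\iota$ is at least $k$ or at most $k-\gamma N$.

Let $m\le3N/2$ be the number of edges of $\Gamma$. Put $p=\gamma/24$, $L=\lceil12/(p\gamma)\rceil$ and $t=Lk+m$. Add a new vertex, and join it to each vertex of $\Gamma$ by $t$ parallel edges, called *spokes*. The candidates are the edges of this multigraph, and the hires must form a forest. A spoke has value $2$ and probability $1/L$. An edge of $\Gamma$ has value $1$ and probability $p$.

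Suppose that $\iota\ge k$, and fix a set $Z$ of $k$ pairwise non-adjacent vertices. For up to $Lk$ steps, make an offer to a new spoke at a vertex of $Z$ that has no hired spoke. The number hired is distributed as $\min\{k,\mathrm{Bin}(Lk,1/L)\}$, whose mean is at least $k-\sqrt k$. Then go through the edges of $\Gamma$, making every allowed offer.

Each edge of $\Gamma$ has an endpoint outside $Z$. It is therefore hired whenever it is active and its at most four neighboring edges in $\Gamma$ are not. So this value-ordered strategy has value at least
$$2k-2\sqrt k+pm(1-4p). \tag{7}$$

Now suppose that $\iota\le k-\gamma N$, and take any value-ordered strategy. It finishes with the spokes before it learns anything about the edges of $\Gamma$. Let $S$ be the set of vertices of $\Gamma$ with a hired spoke. By (F1), $\mathbb E|S|\le t/L$. At least $|S|-\iota$ edges of $\Gamma$ have both ends in $S$, and none of these can be hired. The value is therefore at most
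$$\mathbb E\big[2|S|+p(m-|S|+\iota)\big]\le2k+pm+\frac{2m}L-p\gamma N. \tag{8}$$

The bound (7) exceeds (8) by at least
$$p\gamma N-\frac{3N}L-6p^2N-2\sqrt N\ge\frac{p\gamma N}2-2\sqrt N,$$
which is at least $p\gamma N/4$ for large $N$. Every forest has value at most $2N$, so any $\varepsilon_0<p\gamma/8$ suffices. ∎

## 7. Conclusions

With sequential offers and independent answers, a hard deadline and an arbitrary matroid still allow an efficient approximation scheme. The strategies have a simple form: a bounded decision tree of batches for the valuable candidates, followed by one ranked list for the rest. Our function $f$ is a tower of exponentials, so the result settles approximability but does not give a practical algorithm. It would be interesting to reduce this dependence, and to learn whether parallel offers or a salary budget can be combined with a general matroid.

## References

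- Alon, N., Yuster, R., and Zwick, U. Color-coding. *Journal of the ACM*, 1995.
- Alweiss, R., Lovett, S., Wu, K., and Zhang, J. Improved bounds for the sunflower lemma. *STOC*, 2020.
- Anari, N., Niazadeh, R., Saberi, A., and Shameli, A. Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. *EC*, 2019.
- Asadpour, A. and Nazerzadeh, H. Maximizing stochastic monotone submodular functions. *Management Science*, 2016.
- Berman, P. and Karpinski, M. On some tighter inapproximability results. *ICALP*, 1999.
- Bhalgat, A., Goel, A., and Khanna, S. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- DeHaan, I. and Pashkovich, K. Matroid Bayesian online selection. arXiv:2406.00224, 2024.
- Doron-Arad, I., Kulik, A., and Shachnai, H. An EPTAS for budgeted matroid independent set. *SOSA*, 2023.
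- Doron-Arad, I., Kulik, A., and Shachnai, H. Lower bounds for matroid optimization problems with a linear constraint. *ICALP*, 2024. arXiv:2307.07773.
- Epstein, B. and Ma, W. Selection and ordering policies for hiring pipelines via linear programming. *Operations Research*, 2024. arXiv:2210.04059.
- Fu, H., Li, J., and Xu, P. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.
- Gupta, A. and Nagarajan, V. A stochastic probing problem with applications. *IPCO*, 2013. arXiv:1302.5913.
- Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- Li, J. and Yuan, W. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.
- Raghavan, M., Purohit, M., and Gollapudi, S. Hiring under uncertainty. *ICML*, 2019. arXiv:1905.02709.
- Ravi, R. and Goemans, M. X. The constrained minimum spanning tree problem. *SWAT*, 1996.
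- Segev, D. and Singla, S. Efficient approximation schemes for stochastic probing and prophet problems. *EC*, 2021. arXiv:2007.13121.
- Segev, D. and Stein, U. Approximation schemes for sequential hiring problems. Preprint, 2026. (Cited from memory; no proof here depends on it.)
- Singla, S. The price of information in combinatorial optimization. *SODA*, 2018.
- Weitzman, M. L. Optimal search for the best alternative. *Econometrica*, 1979.

## A. Appendix: Deferred Proofs

**Proof of Lemma 1.** Consider step 1 first. A capped candidate has new probability $p_e'=\varepsilon p_ev_e\in[p_e,\varepsilon]$, and the product of probability and value is unchanged.

Given a strategy for the capped instance, run it on the original candidates. When a capped candidate rejects, report an acceptance with probability $(p'_e-p_e)/(1-p_e)$. The reported answers have the capped distribution. The real hires are a subset of the reported ones, so every offer is allowed. By (F1), the expected value is unchanged.

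Conversely, couple the two instances so that every candidate who is active in the original is active after capping, and uncapped candidates answer identically. Run an optimal original strategy in the capped instance, and stop when a capped candidate first accepts. Up to that point the two runs make the same offers. By (F1), the probability of stopping in this way is at most $\varepsilon\,\mathbb E\sum_{e\text{ offered}}p_ev_e\le\varepsilon$. By (F1) and (F2), the offers lost by stopping are worth at most $\varepsilon$ in expectation. So step 1 reduces the optimum by at most $\varepsilon$.

The ranges $(w,h]$ for the $1/\varepsilon$ choices of $j$ are disjoint. One of them contributes at most $\varepsilon$ to an optimal strategy for the capped instance. Simulating the offers in that range shows that step 2 loses at most $\varepsilon$. Step 3 multiplies each value by at least $1-\varepsilon$, so it also loses at most $\varepsilon$. Finally, undoing steps 2 and 3 keeps any strategy valid and cannot lower its value. ∎

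**Proof of Claim 9.** Only small nodes need an argument. Write $m=m_u\ge\beta/2$ and $C=C_u>0$. The events $e\in S_u$ are independent for different $e$.

Under $\mu_u$, the ratio $c_e/p_e$ has mean $C/m$. By Markov's inequality, the candidates whose ratio exceeds $C/(\eta m)$ have $\mu_u$-measure at most $\eta$. Hence
$$\mathbb E\,p(S_u)\ge(1-\eta)^2m\ge(1-2\eta)m,\qquad\operatorname{Var}p(S_u)\le\theta m .$$
Every possible member of $S_u$ has $c_e\le\theta C/(\eta m)$, so
$$\mathbb E\,c(S_u)\le(1-\eta)C,\qquad\operatorname{Var}c(S_u)\le\frac{\theta C^2}{\eta m}.$$
By Chebyshev's inequality, $u$ fails to be good with probability at most
$$\frac\theta{\eta^2m}+\frac\theta{\eta^3m}\le\frac{4\theta}{\eta^3\beta}=\eta. \qquad ∎$$
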